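# Relaying Simultaneous Multicasts at Full Rate over Noisy Uplinks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The compound multiple access channel with a relay (cMACr) without cross-reception is studied. Its known outer bound differs from the decode-and-forward region by a sum-rate constraint at the relay, which can be removed if the uplink is orthogonal or modulo additive. It is shown that structure of this kind is necessary, for arbitrary codes and at every noise level. The uplink is assumed to have finite inputs, to be unaffected by the relay's transmission, and to have positive output densities that are linearly independent when either input is fixed.

If these densities are continuously differentiable on $\mathbb R^d$, then no discrete or Gaussian relay links, however strong, support a Pareto-optimal rate pair of the uplink bound unless the pair is obtained by time-sharing *structured* inputs. Under such inputs the uplink splits into an orthogonal layer and a Latin-square layer that, if nontrivial, contains a sum modulo a prime. For general outputs, including finite ones, and ideal direct links, the same holds when the relay multicasts its own message at the largest rate allowed by the outer bound. With ideal direct links, the condition is also sufficient if one source has at most three input letters. As an application, two finite real constellations in Gaussian noise can never both be relayed at their single-user capacities.

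## I. Introduction

Suppose that two base stations serve adjacent cells, and that each has a program for the users of both cells. Each station reaches only its own cell, so the programs must cross through a relay at the cell edge. The relay hears both stations at once. A user, however, receives one program directly and needs only the other. One may therefore hope that each station can transmit as fast as it could if the relay knew the other station's signal.

This network is the cMACr without cross-reception of Gündüz, Simeone, Goldsmith, Poor and Shamai [1], [2], in which the relay may also multicast a message of its own. Their outer bound differs from their decode-and-forward (DF) region only by a sum-rate constraint at the relay. They identified two ways of removing this constraint: orthogonal uplinks, and modulo additive uplinks, over which the relay uses linear codes to decode a sum, as in [3], [4].

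When the direct links are ideal and the relay has no message, the model becomes the restricted two-way relay channel. The corresponding outer bound [5] is attained for finite-field adders [6] and deterministic uplinks [7], and the Gaussian capacity is known to within half a bit [8]. Structured inner bounds for general uplinks are given in [9], and a conflict between computation codes and multiple access codes is proved in [10]. For the single-source relay channel, converses beyond the cut-set bound are known [11], [12]. In particular, [11] answers a question of Cover by showing that no finite relay link attains the broadcast cut of the symmetric Gaussian relay channel. Those arguments use a noisy observation of the source at the destination, which is absent here.

In this work we ask which noisy uplinks allow the sum-rate constraint to be removed. No structure is imposed on the codes or on the relay. The uplink must be *regular*: its output densities are positive, and are linearly independent when either input is fixed. We consider the maximal (Pareto-optimal) rate pairs of the uplink bound and prove the following.

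- If the densities are continuously differentiable on $\mathbb R^d$, an achievable maximal pair must be a time-sharing of structured inputs. This holds however strong the discrete or Gaussian relay links are, and even if the relay has no message (Theorem IV.2).
- For every regular uplink with ideal direct links, the same conclusion holds if the relay's own rate also meets the outer bound (Theorem IV.3).
- With ideal direct links, these conditions are exact whenever no output law is shared by more than three input pairs (Corollary IV.4). This covers every regular uplink with one binary or ternary source.

When the Latin squares have composite order we prove necessity only. The gap to the outer bound is shown to be positive but is not estimated.

The proof uses several known ideas. The outputs of good codes are nearly memoryless [13]. Revealing a few random symbols stabilizes a posterior [14], [15], and leaving out one output is the cavity method [16]. The use of conditionally independent copies follows entropic additive combinatorics [17]. The last step is related to the quadrangle criterion for Latin squares, whose entropic and approximate forms appear in [18], [19]. The main new step shows that the relay must be able to recover the sequence of channel laws selected by the two codewords, although it is never asked to.

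Section II gives the system model. Section III treats the uplink alone and contains the main argument. Section IV applies it to the cMACr, Section V treats additive noise and gives examples, and Section VI concludes.

## II. System Model

The transmitters have finite alphabets $\mathcal X_1,\mathcal X_2$. The relay sends $X_3$ and observes $Y$, and the receivers observe $Y_1$ and $Y_2$. The channel is memoryless, with law
$$V(y|x_1,x_2)\,p(y_1|x_1,x_3)\,p(y_2|x_2,x_3).$$
The *uplink* $V$ is a family of densities with respect to a $\sigma$-finite measure on a standard Borel space. The relay links are either *discrete*, meaning that $X_3,Y_1,Y_2$ have finite alphabets, or *Gaussian*. In the Gaussian case the inputs are real, $Y_i=X_i+\theta X_3+Z_i$ with standard normal $Z_i$, and $X_3$ obeys a finite average power constraint.

The messages $W_1,W_2,W_3$ are independent and uniform, with rates $R_1,R_2,R_3$ in nats. Transmitter $i$ maps $W_i$ to a codeword. Each relay symbol is a function of $W_3$ and of the past values of $Y$. Both receivers must decode all three messages. The capacity region $\mathcal C$ is the closure of the set of rate triplets achievable with vanishing average error probability.

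**Definition II.1.** The uplink is *regular* if all its densities are positive, the densities $\{V(\cdot|a,b)\}_b$ are linearly independent for each $a$, and the densities $\{V(\cdot|a,b)\}_a$ are linearly independent for each $b$. It is *smooth* if it is regular and the densities are continuously differentiable Lebesgue densities on $\mathbb R^d$.

Almost every finite uplink with at least $\max_i|\mathcal X_i|$ output letters is regular.

An *input pair* $p=(p_1,p_2)$ specifies the laws of independent inputs. Put
$$V_1(y|a)=\sum_bp_2(b)V(y|a,b),\qquad V_2(y|b)=\sum_ap_1(a)V(y|a,b),$$
$$r(p)=\big(I(X_1;Y|X_2),\,I(X_2;Y|X_1)\big).$$
The *uplink bound* $\mathcal S$ is the compact set of nonnegative pairs dominated by a convex combination of the points $r(p)$. Every triplet in $\mathcal C$ has $(R_1,R_2)\in\mathcal S$. A pair in $\mathcal S$ is *maximal* if no other pair in $\mathcal S$ dominates it.

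**Definition II.2.** The cMACr has *ideal direct links* if $Y_i=(X_i,\tilde Y_i)$ for $i=1,2$, where $\tilde Y_i$ is the output of a discrete channel with input $X_3$ in which distinct inputs have distinct output laws.

With ideal direct links, the outer bound of [1] reduces to $(R_1,R_2)\in\mathcal S$ and $0\le R_3\le R_3^*$, where
$$R_3^*=\max_{p(x_3)}\min\{I(X_3;\tilde Y_1)-R_2,\ I(X_3;\tilde Y_2)-R_1\}.\tag{1}$$

**Definition II.3.** An input pair is *structured of order $q$* if the supports of $p_1$ and $p_2$ can be partitioned into classes of size $q$ with the following properties, where $\alpha$ and $\beta$ denote the classes of $X_1$ and $X_2$.

- **(S1)** Each $p_i$ is constant on each class.
- **(S2)** On each product of two classes, the array of laws $V(\cdot|a,b)$ is a Latin square. That is, every law in it occurs exactly once in each row and each column.
- **(S3)** $I(\alpha;\beta|Y)=0$.
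- **(S4)** If $q>1$, then for some prime $q_0$ dividing $q$ the letters in the supports can be labeled bijectively as $x_i=(c_i,u_i)$, $u_i\in\mathbb Z_{q_0}$, so that $c_i$ determines the class and $V(\cdot|x_1,x_2)$ depends only on $(c_1,c_2,u_1+u_2)$.

We write $\mathcal T$ for the convex hull of $\{r(p):p\text{ structured}\}$.

Order one means $I(X_1;X_2|Y)=0$, which is exactly the condition under which the DF sum-rate constraint is redundant. Prime order means an orthogonal layer together with a modulo sum.

## III. Full-Rate Codes for the Uplink

We first remove the relay links and keep only a description $J$ of what the relay heard. For each $n$ in an infinite sequence, let $\mathbf A\in\mathcal X_1^n$ and $\mathbf B\in\mathcal X_2^n$ be independent. Let $\mathbf X=(\mathbf A,\mathbf B)$, let $\mathbf Y$ be the uplink output, and let $\mathbf X-\mathbf Y-J$ be a Markov chain.

Write $X_t=(A_t,B_t)$. Let $p_t=(p_{1t},p_{2t})$ be the input pair at time $t$, with associated channels $V_{1t},V_{2t}$. With $\mathcal L$ denoting a conditional law, define
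$$\Delta_1=\sum_tI(B_t;Y_t|A_t)-I(\mathbf B;\mathbf Y|\mathbf A)=\mathbb E\,D\Big(\mathcal L(\mathbf Y|\mathbf A)\,\Big\|\,\prod_tV_{1t}(\cdot|A_t)\Big),$$
and define $\Delta_2$ symmetrically. We assume
$$\Delta_1+\Delta_2=o(n),\tag{2}$$
$$H(\mathbf A|\mathbf B,J)+H(\mathbf B|\mathbf A,J)=o(n).\tag{3}$$

**Proposition III.1.** *Assume (2), (3) and one of the following:*

*(a) the uplink is smooth and $I(J;\mathbf Y)=O(n)$;*

*(b) the uplink is regular, $J$ is a function of $\mathbf Y$, and $H(J|\mathbf X)=o(n)$.*

*Let $t$ be uniform on $\{1,\dots,n\}$. Along a subsequence, $p_t$ converges in distribution to an input pair that is almost surely structured.*

The proof occupies the rest of this section.

### A. Preliminaries

A *list* is a sequence of independent uniform time indices. It has *scale* $\ell$ if its length is uniform on $\{\ell,\dots,2\ell-1\}$. The index $t$, the lists and all other random index sets are drawn independently of each other and of the code variables. Information quantities and conditional laws are conditioned on them.

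A *copy of $U$ given $Z$* is drawn from $\mathcal L(U|Z)$, conditionally independently of everything constructed before it. For random laws, $\approx$ means that their mean total variation distance tends to zero. *Superadditivity* refers to the fact that a divergence from a product measure is at least the sum of the marginal divergences.

We pass to subsequences freely. Limits in distribution are taken only for tuples in compact spaces. If $U_n$ is finite-valued and $\mathcal L(U_n|\Pi_n)\approx g(\Pi_n)$ with $g$ continuous, then $\mathcal L(U|\Pi)=g(\Pi)$ in the limit, as is seen by testing against continuous functions.

The first lemma is the pinning argument of [14], [15].

**Lemma III.2.** *If $P$ has scale $\ell$, then $I(U_t;Z'|Z,\mathbf U_P)\le I(\mathbf U;Z'|Z)/\ell$.*

*Proof.* Reveal the letters of $\mathbf U$ at successive uniform indices. By the chain rule, the increments of information about $Z'$ sum to at most $I(\mathbf U;Z'|Z)$. The left side is the average of $\ell$ of them. ∎

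By Pinsker's inequality, extra conditioning that carries information $\iota$ about $U_t$ changes its conditional law by $O(\iota)$ in mean square. Hence it lowers the mean conditional variance of a bounded function of $U_t$ by $O(\iota)$.

**Lemma III.3.** *For any $Z$ jointly distributed with $\mathbf B$,*
$$\mathbb E\|\mathcal L(B_t|Z)-p_{2t}\|_1^2=O\big((I(\mathbf B;Z)+\Delta_1)/n\big).$$
*The symmetric statement holds for $\mathbf A$.*

*Proof.* Take $\mathbf A$ independent of $(\mathbf B,Z)$ and generate a fresh output $\mathbf Y$. The mean divergence of $\mathcal L(\mathbf Y|\mathbf A,Z)$ from $\prod_tV_{1t}(\cdot|A_t)$ is
$$\Delta_1+I(Z;\mathbf Y|\mathbf A)\le\Delta_1+I(Z;\mathbf B).$$
The $t$-th marginal of this law is $\sum_b\Pr(B_t=b|Z)V(\cdot|A_t,b)$. Apply superadditivity, Pinsker's inequality and linear independence. ∎

The next lemma is an approximate form of double Markovity [20].

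**Lemma III.4.** *Let $\mathbf U$, of length at most $n$, be sent over a fixed finite-input memoryless channel in which distinct inputs have distinct output laws, and let $\mathbf O$ be the output. If*
$$I(Z;\mathbf O|\mathbf U)+I(\mathbf U;\mathbf O|Z)\le\varepsilon n,$$
*then $H(\mathbf U|Z)\le\varepsilon'n$, where $\varepsilon'$ depends only on $\varepsilon$ and the channel, and tends to zero with $\varepsilon$.*

*Proof.* Take $k$ copies of $\mathbf O$ given $(\mathbf U,Z)$. Given $Z$, they carry information at most $k\varepsilon n$ about $\mathbf U$. Their law given $(\mathbf U,Z)$ has mean divergence at most $k\varepsilon n$ from that of $k$ independent channel outputs.

By superadditivity and Pinsker's inequality, letterwise maximum likelihood estimation of $\mathbf U$ from the copies makes at most $n(e_k+\sqrt{k\varepsilon})$ errors on average. Here $e_k\to0$ is its largest error probability with $k$ independent outputs. Apply Fano's inequality with $k=\lceil\varepsilon^{-1/2}\rceil$. ∎

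### B. The posterior of one pair of letters

Let $f_n(j)=H(X_t|\mathbf Y,\mathbf X_P)$ for a list $P$ of length $j$. This is bounded and nonincreasing in $j$. We may assume that $f_n(\lceil\tau n\rceil)\to f(\tau)$ for all rational $\tau>0$. Choose $m_0=o(n)$ with $f_n(m_0)\to f(0+)$, take a list $P_0$ of length $m_0$, and set
$$\mathbf Y^+=(\mathbf Y,P_0,\mathbf X_{P_0}).$$
Then $I(\mathbf X;\mathbf Y^+|\mathbf Y)=o(n)$. Moreover, there is a function $\omega$ with $\omega(0+)=0$ such that every further list $P$ of length at most $2\lceil\tau n\rceil$ satisfies
$$I(X_t;\mathbf X_P|\mathbf Y^+)\le\omega(\tau)+o(1).\tag{4}$$

Choose $m_1,m_2$ with $1+m_0+\Delta_1+\Delta_2\ll m_1\ll m_2\ll n$. Let $E$ be a uniform $m_1$-subset of the times, and let $P$ have scale $m_2$. With $\mathbf Y_{-t}$ denoting all outputs except $Y_t$, define
$$\phi=\mathcal L(X_t|\mathbf Y_{-t},\mathbf X_{P_0}),\quad \phi_1=\mathcal L(A_t|\mathbf Y_{E^c\setminus t},\mathbf A_P),\quad \phi_2=\mathcal L(B_t|\mathbf Y_{E^c\setminus t},\mathbf B_P).$$
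Pass to a limit in distribution $(p,A,B,\phi,\phi_1,\phi_2)$ of these laws together with $(p_t,A_t,B_t)$. Both before and after the limit, put
$$N=\sum_x\phi(x)V(\cdot|x),\qquad N_1=\sum_a\phi_1(a)V_1(\cdot|a),\qquad N_2=\sum_b\phi_2(b)V_2(\cdot|b),$$
and $M_y(x)=\phi(x)V(y|x)/N(y)$. Bayes' rule gives $\mathcal L(X_t|\mathbf Y^+)=M_{Y_t}$. In the limit, $(A,B)$ has law $\phi$ given $(p,\phi)$. Also $\phi_2$ vanishes off the support of $p_2$, since $\mathbb E[\phi_2|p]=p_2$.

**Lemma III.5.** *In the limit, $B$ has law $p_2$ given $(p,A,\phi_1)$. Almost surely, for almost every $y$ and all $a,b$,*
$$\sum_{b'}M_y(a,b')=\frac{\phi_1(a)V_1(y|a)}{N_1(y)},\qquad \sum_{a'}M_y(a',b)=\frac{\phi_2(b)V_2(y|b)}{N_2(y)}.\tag{5}$$

*Proof.* Expand $\Delta_1$ by the chain rule, revealing the outputs in uniformly random order. The terms are nonnegative and, by convexity, nondecreasing. The term conditioned on $n-m_1-1$ outputs is therefore at most $\Delta_1/m_1\to0$. Since $\Pr(t\in E)\to0$, we obtain
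$$\mathcal L(Y_t|\mathbf A,\mathbf Y_{E^c\setminus t})\approx V_{1t}(\cdot|A_t).\tag{6}$$
Linear independence gives $\mathcal L(B_t|\mathbf A,\mathbf Y_{E^c\setminus t})\approx p_{2t}$, which proves the first claim.

Next, $I(\mathbf A;\mathbf Y^+|\mathbf Y_{E^c})=O(m_0+m_1)=o(m_2)$. Lemma III.2 and (4) give
$$\mathcal L(A_t|\mathbf Y_{E^c},\mathbf A_P)\approx\mathcal L(A_t|\mathbf Y^+,\mathbf A_P)\approx\mathcal L(A_t|\mathbf Y^+).$$
By (6) and Bayes' rule, the first of these laws is $\approx\phi_1(\cdot)V_{1t}(Y_t|\cdot)/N_1(Y_t)$. Thus the two sides of the first identity in (5), evaluated at $y=Y_t$, have vanishing mean distance.

Given $(p_t,X_t,\phi,\phi_1,\phi_2)$, the output $Y_t$ has the positive density $V(\cdot|X_t)$. By dominated convergence, the conditional mean distance is a bounded continuous function of this tuple. It therefore vanishes almost surely in the limit. The second identity is symmetric. ∎

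### C. The posterior is supported on a matching

This is the only step that distinguishes hypotheses (a) and (b).

**Lemma III.6.** *Almost surely, the support of the limit $\phi$ has at most one point in each row and each column of $\mathcal X_1\times\mathcal X_2$.*

By symmetry it suffices to treat rows.

*Proof under (b).* Let $L_t$ be the label of the law $V(\cdot|X_t)$. By regularity, $L_t$ and either input letter determine the other letter. Fix a set $F$ of times and put $Z=(\mathbf A_F,\mathbf Y_{F^c},J)$. Then $I(Z;\mathbf Y_F|\mathbf L_F)\le H(J|\mathbf X)=o(n)$. Since $J$ is a function of $\mathbf Y$,
$$I(\mathbf L_F;\mathbf Y_F|Z)\le I(\mathbf A;\mathbf Y_F|\mathbf A_F,\mathbf Y_{F^c})+H(\mathbf B|\mathbf A,J)\le\Delta_1+o(n).$$
Lemma III.4 gives $H(\mathbf B_F|\mathbf A_F,\mathbf Y)\le\varepsilon_nn$, where $\varepsilon_n\to0$ does not depend on $F$.

Now let $F$ be a list of length $m$, with $1+\varepsilon_nn\ll m\ll n$. The chain rule gives
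$$mH(B_t|A_t,\mathbf Y^+,\mathbf X_{F'})\le\varepsilon_nn,$$
where $F'$ is a list of length $m-1$. By (4), $H(B_t|A_t,\mathbf Y^+)\to0$. Hence, in the limit, $a$ determines $b$ under $M_y$ for almost every $y$. The laws $M_y$ and $\phi$ have the same support. ∎

*Proof under (a).* We measure in two ways how much the fine digits of $\mathbf Y$ say about $\mathbf X$.

Fix a coordinate direction in $\mathbb R^d$, with derivative $\partial$, and a box $\mathcal Q=[-\kappa,\kappa)^d$ with $\kappa$ an integer. On $\mathcal Q$ put
$$s(x,y)=\partial\log V(y|x),\qquad s_1(a,y)=\partial\log V_1(y|a),$$
and set both to zero elsewhere. Before the limit, $s_1$ is defined using $V_{1t}$. Let
$$v=\lim_n\mathbb E\operatorname{Var}(s(X_t,Y_t)|\mathbf Y^+),\qquad v_1=\lim_n\mathbb E\operatorname{Var}(s_1(A_t,Y_t)|\mathbf Y^+).$$
These limits exist because both quantities are means of bounded continuous functions of $(p_t,\phi)$.

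By continuity, (5) holds for every $y$. Differentiating its logarithm shows that the mean of $s(\cdot,y)$ under $M_y$, given the first letter $a$, equals $s_1(a,y)$ plus a term independent of $a$. The variance decomposition then gives
$$v-v_1=\mathbb E\int N(y)\,\mathbb E_{M_y}\big[\operatorname{Var}_{M_y}(s(\cdot,y)\mid a)\big]\,dy.\tag{7}$$

It suffices to prove $v\le v_1$. Indeed, if $(a,b)$ and $(a,b')$ lie in the support of $\phi$, then (7) forces their log-densities to have equal derivatives on $\mathcal Q$. This holds for every direction and box. The two densities are therefore equal, and $b=b'$.

*Step 1: rounding.* If $Y_t\in\mathcal Q$, obtain $\hat Y_t$ by rounding the chosen coordinate to the midpoint of its dyadic interval of length $2^{-i}$. Write the rounding error as $\delta G_t$, where $\delta=2^{-i}/\sqrt{12}$, so that $|G_t|\le\sqrt3$. If $Y_t\notin\mathcal Q$, put $\hat Y_t=Y_t$ and $G_t=0$; such times contribute nothing below.

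Relative to the uniform law on $[-\sqrt3,\sqrt3]$, which has unit variance, the density of $G_t$ given $(X_t,\hat Y_t)$ is
$$1+\delta g\,s(X_t,\hat Y_t)+o(\delta),\tag{8}$$
uniformly in all variables. Given $(A_t,\hat Y_t)$, the same holds with $s_1$ in place of $s$. Thus $\mathcal L(\mathbf G|\mathbf X,\hat{\mathbf Y})$, and by convexity $\mathcal L(\mathbf G|\hat{\mathbf Y})$, have divergence $O(\delta^2n)$ from the uniform law. In particular,
$$I(\mathbf X;\mathbf Y^+|\hat{\mathbf Y})\le O(\delta^2n)+o(n).\tag{9}$$

Fix $\eta,\tau,\lambda>0$. In Steps 2 and 3, $\epsilon$ denotes any term that vanishes when first $n\to\infty$ and then $\delta\to0$. Implied constants in those steps depend only on $V$ and $\mathcal Q$.

Partition the simplex into finitely many convex cells, on each of which entropy varies by at most $\eta$. Let $J^+$ consist of $J$ and, for every time, the cell containing $\mathcal L(X_t|\mathbf Y^+)$. Then $\mathbf X-\mathbf Y^+-J^+$ is a Markov chain, $I(J^+;\mathbf Y^+)/n$ is bounded for fixed $\eta$, and
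$$H(X_t|J^+)\le H(X_t|\mathbf Y^+)+\eta.\tag{10}$$
We bound $\Phi=I(\mathbf X;\mathbf Y^+|\hat{\mathbf Y},J^+)$ from both sides.

*Step 2: the upper bound.* Let $D$ be a list of scale $\ell=\lceil\delta^2n/\sqrt\eta\rceil$, and put $Z=(\hat{\mathbf Y},\mathbf A_D)$. By (3), $\mathbf X$ may be replaced by $\mathbf A$ in $\Phi$ at a cost of $o(n)$. The chain rule and the Markov property then give
$$\Phi\le I(\mathbf X_D;\mathbf Y^+|J^+)+I(\mathbf A;\mathbf G|Z)+o(n).$$
The first term equals $H(\mathbf X_D|J^+)-H(\mathbf X_D|\mathbf Y^+)$. By (10), the chain rule and (4), it is at most
$$2\ell\big(\eta+\omega(\delta^2/\sqrt\eta)+o(1)\big)=\delta^2n(2\sqrt\eta+\epsilon).$$

The second term is at most the mean divergence of $\mathcal L(\mathbf G|\mathbf A,\hat{\mathbf Y})$ from any reference law determined by $Z$. Use the product of the densities $1+\delta g\,\mathbb E[s_1(A_t,\hat Y_t)|Z]$.

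By the chain rule, $\mathcal L(\mathbf G|\mathbf A,\hat{\mathbf Y})$ has mean divergence at most $\Delta_1$ from $\prod_t\mathcal L(G_t|A_t,\hat Y_t)$. In particular, $\mathcal L(G_t|\mathbf A,\hat{\mathbf Y})\approx\mathcal L(G_t|A_t,\hat Y_t)$. The letterwise log-ratios between this product and the reference law are bounded, so (8) gives
$$I(\mathbf A;\mathbf G|Z)\le\delta^2n\Big(\tfrac12\mathbb E\operatorname{Var}(s_1(A_t,\hat Y_t)|Z)+\epsilon\Big).$$
By Lemma III.2 and (9), $I(A_t;\mathbf Y^+|Z)\le O(\sqrt\eta)+o(1)$. The last variance is therefore at most $v_1+O(\sqrt\eta)+\epsilon$. Hence
$$\Phi\le\delta^2n\big(v_1/2+O(\sqrt\eta)+\epsilon\big).\tag{11}$$

*Step 3: the lower bound.* Let $k=\lceil\lambda/\delta^2\rceil$, and let $\mathbf R=(\mathbf X^1,\dots,\mathbf X^k)$ consist of $k$ copies of $\mathbf X$ given $\mathbf Y^+$. Conditional independence gives
$$I(\mathbf R;\mathbf G|\hat{\mathbf Y})\le I(\mathbf R;J^+|\hat{\mathbf Y})+k\Phi.\tag{12}$$

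We first show that the term involving $J^+$ is negligible. We may assume that $I(J^+;\hat{\mathbf Y})/n$ converges for every rounding level $i$. These limits are bounded and nondecreasing in $i$. Thus the finer rounding $\check{\mathbf Y}$ at level $2i$ satisfies $I(J^+;\check{\mathbf Y}|\hat{\mathbf Y})=\epsilon n$. Applying (9) at level $2i$, we get
$$I(\mathbf R;J^+|\hat{\mathbf Y})\le I(J^+;\check{\mathbf Y}|\hat{\mathbf Y})+kI(\mathbf X;\mathbf Y^+|\check{\mathbf Y})=\epsilon n.\tag{13}$$

Next we show that the copies do carry information about $\mathbf G$. Take a new list $D'$ of scale $\lceil\tau n\rceil$, and define the vector $\psi$ by
$$\psi_t=s(X_t,\hat Y_t)-\mathbb E[s(X_t,\hat Y_t)|\hat{\mathbf Y},\mathbf X_{D'}].$$
By (4),
$$\mathbb E\psi_t^2\ge\mathbb E\operatorname{Var}(s(X_t,\hat Y_t)|\mathbf Y^+,\mathbf X_{D'})\ge v-O(\omega(\tau))-\epsilon.$$
By Jensen's inequality, Lemma III.2 and (9),
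$$\mathbb E\big\|\mathbb E[\psi|\mathbf Y^+]\big\|^2\le\mathbb E\big\|\mathbb E[\psi|\mathbf Y^+,\mathbf X_{D'}]\big\|^2\le O(\delta^2n/\tau)+o(n).$$
Let $\psi^j$ be the same function evaluated at $\mathbf X^j$, and put $\Xi=\delta\sum_j\psi^j$. From (8) and the conditional independence of the copies,
$$\mathbb E\langle\Xi,\mathbf G\rangle=n(\lambda\mathbb E\psi_t^2+\epsilon),\qquad \mathbb E\|\Xi\|^2\le n\big(\lambda\mathbb E\psi_t^2+O(\lambda^2/\tau)+\epsilon\big).$$

A centered uniform variable $G$ of unit variance satisfies $\mathbb Ee^{zG}\le e^{z^2/2}$. The variational formula for divergence, applied given $(\mathbf R,\hat{\mathbf Y})$, therefore yields
$$I(\mathbf R;\mathbf G|\hat{\mathbf Y})\ge\mathbb E\langle\Xi,\mathbf G\rangle-\tfrac12\mathbb E\|\Xi\|^2-O(\delta^2n).$$
Together with (12) and (13), this gives
$$\Phi\ge\delta^2n\big(v/2-O(\omega(\tau))-O(\lambda/\tau)-\epsilon\big).\tag{14}$$
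Compare (11) with (14). Let $n\to\infty$, then $\delta\to0$, then $\lambda\to0$, and finally $\tau,\eta\to0$. This proves $v\le v_1$. ∎

### D. The Latin squares

**Lemma III.7.** *Almost surely, each of the laws $V(\cdot|a,b)$, $V_1(\cdot|a)$ and $V_2(\cdot|b)$ is constant as $(a,b)$ ranges over the support of $\phi$.*

*Proof.* By Lemma III.6, both sums in (5), evaluated at $a=A$ and $b=B$, equal $M_y(A,B)>0$. For almost every $(y,y')$ we therefore have, almost surely,
$$\xi:=\frac{V(y|A,B)\,N(y')}{V(y'|A,B)\,N(y)}=\frac{V_1(y|A)\,N_1(y')}{V_1(y'|A)\,N_1(y)}=\frac{V_2(y|B)\,N_2(y')}{V_2(y'|B)\,N_2(y)}.$$
Condition on $p$. The middle expression and Lemma III.5 show that $\xi$ is independent of $B$.

The last expression is at least one when $B$ maximizes $V_2(y|b)/V_2(y'|b)$ over the support of $p_2$, and at most one when $B$ minimizes this ratio. Both events have positive probability, so $\xi=1$ almost surely. Thus $V(\cdot|A,B)=N$.

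Since $(A,B)$ has law $\phi$ given $(p,\phi)$, we have $V(\cdot|a,b)=N$ throughout the support of $\phi$. Hence $M_y=\phi$, and (5) gives $V_1(\cdot|a)=N_1$ and $V_2(\cdot|b)=N_2$ on this support. ∎

Let $\mathbf X'$ be a copy of $\mathbf X$ given $\mathbf Y^+$. For each time, let $\rho_t$ be the law of $(A_t,B_t,A'_t,B'_t)$, averaged over $P_0$, and pass to a limit in distribution $\rho$. Its marginals determine $p$. If $\zeta_n\downarrow0$ slowly enough, the sets $\Sigma_t=\{\rho_t>\zeta_n\}$ converge jointly with $\rho_t$ to $\operatorname{supp}\rho$. By Lemma III.7, every $(a,b,a',b')\in\operatorname{supp}\rho$ satisfies
$$V(\cdot|a,b)=V(\cdot|a',b'),\qquad V_1(\cdot|a)=V_1(\cdot|a'),\qquad V_2(\cdot|b)=V_2(\cdot|b').\tag{15}$$

Join $a$ to $a'$, and $b$ to $b'$, whenever $(a,b,a',b')\in\Sigma_t$. The connected components are the classes. Let $\alpha_t,\beta_t$ be the classes of $A_t,B_t$, and put $K_t=(\alpha_t,\beta_t,L_t)$, where $L_t$ is again the label of $V(\cdot|X_t)$.

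By construction and (15), $K_t$ agrees with its copy with probability tending to one. Hence $H(\mathbf K|\mathbf Y^+)=o(n)$. Also (15) gives $I(A_t;Y_t|\alpha_t)\to0$, so
$$I(\mathbf A;\mathbf Y|\boldsymbol\alpha)\le\Delta_1+\sum_tI(A_t;Y_t|\alpha_t)=o(n).$$
Consequently,
$$I(\mathbf A;\mathbf Y^+,\mathbf K|\boldsymbol\alpha)=o(n),\qquad I(\mathbf B;\mathbf Y^+,\mathbf K|\boldsymbol\beta)=o(n).\tag{16}$$

*Properties (S1) and (S2).* Since $\mathbf A$ and $\mathbf B$ are independent,
$$I(\mathbf B;\mathbf A,\mathbf A')\le H(\mathbf A'|\mathbf A)-H(\mathbf A'|\mathbf Y^+)\le H(\boldsymbol\alpha'|\boldsymbol\alpha)+I(\mathbf A;\mathbf Y^+|\boldsymbol\alpha)=o(n).$$
By Lemma III.3 and the symmetry of the two copies, both $b$ and $b'$ have law $p_2$ given $(a,a')$ under $\rho$. By (15) and regularity, they determine each other given $(a,a')$.

Each edge $aa'$ therefore defines a permutation $b\mapsto b'$ of the support of $p_2$. It preserves $p_2$ and every class, and it satisfies $V(\cdot|a,b)=V(\cdot|a',b')$. The same holds with the transmitters exchanged. Every edge occurs in such a permutation, which proves (S1).

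On a product of two classes, all rows thus contain the same set of laws, and so do all columns. No row or column contains a repetition. The two classes therefore have the same size and the array is a Latin square. This proves (S2), with a common class size $q$.

*Property (S3).* By superadditivity and $H(\boldsymbol\alpha|\mathbf Y)=o(n)$,
$$\sum_tI(\alpha_t;Y_t|B_t)\le I(\boldsymbol\alpha;\mathbf Y|\mathbf B)+\Delta_2\le H(\boldsymbol\alpha)+\Delta_2\le I(\mathbf A;\mathbf Y)+o(n).$$
Furthermore,
$$I(\mathbf A;\mathbf Y)\le\Delta_1+\sum_tI(A_t;Y_t)=\sum_tI(\alpha_t;Y_t)+o(n).$$
Since $\alpha_t$ and $B_t$ are independent, $I(\alpha_t;Y_t|B_t)-I(\alpha_t;Y_t)=I(\alpha_t;B_t|Y_t)$. The average of this nonnegative quantity tends to zero, so (S3) holds almost surely in the limit.

### E. The modulo sum

Property (S4) depends only on the supports and classes, and hence only on $\operatorname{supp}\rho$. Suppose that a value $\Sigma^*$ of $\operatorname{supp}\rho$ has positive probability, has $q>1$, and violates (S4). Let $\mathcal A$ and $\mathcal B$ be the corresponding supports of $p_1$ and $p_2$.

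*Step 1: a threshold.* Let $D_0,\dots,D_k$ be independent lists of scale $\lceil\tau n\rceil$, with $\tau$ and $k$ chosen below. Put $F_j=D_0\cup\dots\cup D_j$ and
$$\mu_j=\mathcal L(A_t|\boldsymbol\alpha,\mathbf A_{F_j}),\qquad \nu_j=\mathcal L(A_t|\mathbf A_{D_j}).$$

Since $q>1$, the times with $\Sigma_t=\Sigma^*$ contribute an amount bounded away from zero to $H(A_t|\mathbf Y^+)$. By (4) and Lemma III.2,
$$I(A_t;\boldsymbol\alpha,\mathbf X_{D_0}|\mathbf Y^+)\le\omega(\tau)+o(1).$$
Hence there is $c>0$ such that, for all small $\tau$ and large $n$, the event
$$\mathcal E_0=\{\Sigma_t=\Sigma^*,\ H(\mu_0)\ge c\}$$
has probability at least $2c$.

For $j\ge1$, let $\mathcal E_j=\{\min_{a\in\mathcal A}\nu_j(a)\ge\eta\}$. Lemma III.3 shows that $\nu_j$ is within $O(\tau)+o(1)$ of $p_{1t}$ in mean square. We can thus choose $\eta>0$, and then $\tau>0$, so that $\Pr(\mathcal E_0\cap\mathcal E_1)\ge c$ for large $n$. Given $(t,\mathbf A,D_0)$, the event $\mathcal E_0$ is determined, and $\mathcal E_1,\dots,\mathcal E_k$ are independent and equally likely. By Jensen's inequality,
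$$\Pr(\mathcal E_0\cap\dots\cap\mathcal E_k)\ge c^k.\tag{17}$$

Let $w=\int\min_xV(y|x)\,dy>0$. Each output can be generated without looking at its input with probability $w$. So $\mathbf Y$ can be simulated from $\mathbf B$ and $\mathbf A_\Gamma$, where $\Gamma$ contains each time independently with probability $1-w$. Independence of the codewords and (3) give
$$H(\mathbf A|\mathbf A_\Gamma)\le H(\mathbf A|\mathbf B,\mathbf Y)=o(n).$$
Choose $k$ with $e^{-k\tau}<w$. Then $F_{k-1}$ can be coupled to contain $\Gamma$ with probability tending to one, so $H(\mathbf A|\mathbf A_{F_{k-1}})=o(n)$. Lemma III.2 gives $\mathbb EH(\mu_k)\to0$.

The event in (17) is closed, so its lower bound survives in the limit. Thus there is $j\in\{1,\dots,k\}$ for which the following event has positive probability in the limit:
$$\operatorname{supp}\rho=\Sigma^*,\quad \mu_{j-1}\text{ is not a point mass},\quad \mu_j\text{ is a point mass},\quad \nu_j>0\text{ on }\mathcal A.\tag{18}$$

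*Step 2: four pairs of codewords.* Put $F=F_{j-1}$ and $D=D_j$. From now on, let $(\mathbf A',\mathbf B')$ be a copy of $(\mathbf A,\mathbf B)$ given $(\mathbf K,\mathbf A_F)$. Then let $(\bar{\mathbf A},\bar{\mathbf A}')$ be a copy of $(\mathbf A,\mathbf A')$ given $(\mathbf B,\mathbf B',\mathbf A_D)$.

Recall that $L_t$ and either letter determine the other. The first conditioning is thus equivalent to $(\mathbf K,\mathbf B_F)$, and the second to $(\mathbf B,\mathbf B',\mathbf A'_D)$. The joint law is therefore invariant under exchanging primed with unprimed words, and under exchanging barred with unbarred words.

By (16),
$$I(\mathbf A;\mathbf B,\mathbf B')=I(\mathbf A;\mathbf B'|\mathbf B)\le H(\mathbf B|\boldsymbol\beta,\mathbf B_F)-H(\mathbf B|\mathbf K,\mathbf B_F)=o(n),\tag{19}$$
and likewise $I(\mathbf B;\mathbf A,\mathbf A')=o(n)$. In addition,
$$I(\mathbf B;\bar{\mathbf A}|\mathbf A,\mathbf A')\le H(\mathbf A|\mathbf A_D)-H(\mathbf A|\mathbf A_D,\mathbf B,\mathbf B')=o(n).$$
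Adding the last two bounds and applying both symmetries gives
$$I(\mathbf B';\mathbf A',\bar{\mathbf A},\bar{\mathbf A}')=o(n).\tag{20}$$

Put $\Pi=(\rho_t,\Sigma_t,\mu_{j-1},\mu_j,\nu_j)$. Given the indices, $\Pi$ is a function of $(\boldsymbol\alpha,\mathbf A_{F\cup D})$. It is therefore also a function of $(\mathbf A',\bar{\mathbf A})$. Pass to a joint limit of $\Pi$ and the letters $a,a',\bar a,\bar a',b,b'$ of the six words at time $t$. In this limit:

1. Given $\Pi$, the letter $a$ has law $\mu_j$, by definition.
2. Given $\Pi$, the letter $a'$ has law $\mu_{j-1}$. Indeed, $\mathcal L(A_t|\mathbf K,\mathbf A_F)\approx\mu_{j-1}$ by (16) and Lemma III.2.
3. Given $(\Pi,a')$, the letter $\bar a$ has law $\nu_j$. Indeed, $\mathcal L(A_t|\mathbf B,\mathbf B',\mathbf A_D)\approx\nu_j$ by (19) and Lemma III.2.
4. Given $(\Pi,a',\bar a,\bar a')$, the letter $b'$ has law $p_2$, by (20) and Lemma III.3.

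All six letters lie in the supports of $p_1,p_2$. By construction, $\bar a$ and $\bar a'$ are in the same class, so are $b$ and $b'$, and
$$V(\cdot|a,b)=V(\cdot|a',b'),\qquad V(\cdot|\bar a,b)=V(\cdot|\bar a',b').\tag{21}$$

*Step 3: the symmetry.* Fix a value of $\Pi$ in the event (18) for which these statements hold. By statement 1, $a$ is fixed. By statement 2, we can fix a value $a'\ne a$ of positive probability. By statement 3, for every $\bar a\in\mathcal A$ we can choose a value $\bar a'=\sigma_1(\bar a)$ such that $(a',\bar a,\bar a')$ has positive probability.

By statement 4, for each such triple and every $b'\in\mathcal B$ there is $b\in\mathcal B$ satisfying (21). The first equation in (21) does not involve $\bar a$, and by regularity it defines a permutation $b'=\sigma_2(b)$ of $\mathcal B$. This permutation is not the identity, since $a\ne a'$. The second equation becomes
$$V(\cdot|\bar a,b)=V(\cdot|\sigma_1\bar a,\sigma_2b)\qquad\text{for all }\bar a\in\mathcal A,\ b\in\mathcal B.\tag{22}$$
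By regularity, $\sigma_1$ is also a permutation. Both permutations preserve every class.

If a power of $(\sigma_1,\sigma_2)$ fixes a letter of either alphabet, then (22) and regularity force it to be the identity on both. Replace $(\sigma_1,\sigma_2)$ by a power of prime order $q_0$. All its orbits have size $q_0$ and lie within classes, so $q_0$ divides $q$.

Label each orbit by $\mathbb Z_{q_0}$ so that $\sigma_1$ adds one and $\sigma_2$ subtracts one. By (22), the output law depends only on the two orbits and the sum of the labels. This is (S4), contradicting the choice of $\Sigma^*$. Proposition III.1 is proved. ∎

## IV. Achievability and Converse for the Compound MAC with a Relay

We begin with achievability. The scheme combines DF with the linear coding of [2], [4] and the broadcasting method of [21].

**Proposition IV.1.** *Suppose the direct links are ideal. Let $(R_1,R_2)$ be a convex combination of points $r(p)$, where each $p$ is structured of order one or of prime order. Then $(R_1,R_2,R_3)\in\mathcal C$ whenever $0\le R_3\le R_3^*$.*

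*Proof.* For a pair of prime order $q$, write $X_1=(\alpha,U_1)$ and $X_2=(\beta,U_2)$ as in (S4). By (S1), $U_1$ and $U_2$ are uniform and independent of the classes. Use independent random codebooks for $\alpha$ and $\beta$. For $U_1$ and $U_2$, use a common random linear code over $\mathbb Z_q$ with independent uniform shifts.

The relay first decodes both class codewords, treating $U_1+U_2$ as memoryless noise. It can do so at rates approaching $I(\alpha;Y|\beta)$ and $I(\beta;Y|\alpha)$, because by (S3) these add up to $I(\alpha,\beta;Y)$. It then decodes the sum of the linear messages at a rate approaching $I(U_1+U_2;Y|\alpha,\beta)$. The total rates approach $r(p)$. For order one, omit the linear layer. Time-sharing gives the convex combinations.

The relay now knows a function of $(W_1,W_2)$ that is injective in each argument. In the next block it sends a random codeword indexed by this function and by $W_3$. Receiver 1 obtains $W_1$ from its direct link, so it has only $e^{n(R_2+R_3)}$ candidate relay codewords. It decodes reliably if $R_2+R_3<I(X_3;\tilde Y_1)$. Receiver 2 is symmetric. Using many blocks and taking the closure proves the claim. ∎

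The next two theorems are the main results.

**Theorem IV.2.** *Let the uplink be smooth, and let the relay links be discrete or Gaussian. If $(R_1,R_2)$ is maximal in $\mathcal S$ and $(R_1,R_2,R_3)\in\mathcal C$ for some $R_3\ge0$, then $(R_1,R_2)\in\mathcal T$.*

*Proof.* Take codes with vanishing error whose rates tend to the given triplet, and let $\mathbf A,\mathbf B$ be the source codewords. For discrete links put $J=\mathbf X_3$. For Gaussian links put $J=(\mathbf Y_1-\mathbf A,\mathbf Y_2-\mathbf B)$. In both cases $\mathbf X-\mathbf Y-J$ is a Markov chain, and $I(J;\mathbf Y)=O(n)$ by the finite alphabet or the power constraint.

The output of receiver 1 can be generated from $(\mathbf A,J)$, and that of receiver 2 from $(\mathbf B,J)$. Fano's inequality gives (3), and also
$$nR_2\le I(\mathbf B;\mathbf Y|\mathbf A)+o(n)=\sum_tI(B_t;Y_t|A_t)-\Delta_1+o(n),$$
together with the symmetric bound on $R_1$.

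Every limit point of $\frac1n\sum_tr(p_t)$ lies in $\mathcal S$ and dominates $(R_1,R_2)$. By maximality it equals $(R_1,R_2)$, and (2) follows. Proposition III.1(a) now gives $(R_1,R_2)=\mathbb E\,r(p)$ for an almost surely structured $p$. The mean of a bounded random vector in the plane lies in the convex hull of any set that carries it. Hence $(R_1,R_2)\in\mathcal T$. ∎

**Theorem IV.3.** *Let the uplink be regular and the direct links ideal. If $(R_1,R_2)$ is maximal in $\mathcal S$ and $(R_1,R_2,R_3^*)\in\mathcal C$, then $(R_1,R_2)\in\mathcal T$.*

*Proof.* As above, (2) and (3) hold with $J=\mathbf X_3$. Put $\mathbf W=(W_1,W_2,W_3)$, and let $X_3$ have the time-averaged law of the relay input. By Fano's inequality,
$$n(R_2+R_3^*)\le I(W_2,W_3;\tilde{\mathbf Y}_1|W_1)+o(n)\le nI(X_3;\tilde Y_1)-I(\mathbf X_3;\tilde{\mathbf Y}_1|\mathbf W)+o(n).$$
The symmetric bound holds at receiver 2. By (1), along a subsequence, $I(\mathbf X_3;\tilde{\mathbf Y}_i|\mathbf W)=o(n)$ for one of the receivers. Lemma III.4 gives
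$$H(\mathbf X_3|\mathbf X,W_3)=H(\mathbf X_3|\mathbf W)=o(n).$$

Fix a value of $W_3$ for which this entropy and the two entropies in (3) remain $o(n)$. This does not change the law of $(\mathbf X,\mathbf Y)$, and it makes $J$ a function of $\mathbf Y$. Apply Proposition III.1(b) and conclude as before. ∎

**Corollary IV.4.** *Let the uplink be regular and the direct links ideal. Suppose that no output law is shared by more than three pairs $(a,b)$, which is automatic if $\min_i|\mathcal X_i|\le3$. Let $(R_1,R_2)$ be maximal in $\mathcal S$, with $R_3^*\ge0$. Then:*

1. *$(R_1,R_2,R_3^*)\in\mathcal C$ if and only if $(R_1,R_2)\in\mathcal T$.*
2. *If the uplink is smooth, the set $\{R_3:(R_1,R_2,R_3)\in\mathcal C\}$ equals $[0,R_3^*]$ when $(R_1,R_2)\in\mathcal T$, and is empty otherwise.*
3. *If all the output laws are distinct, $(R_1,R_2,R_3^*)\in\mathcal C$ if and only if DF achieves it.*

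*Proof.* A Latin square of order $q$ repeats each of its entries $q$ times. Only orders 1, 2 and 3 are therefore possible, and Proposition IV.1 covers all of $\mathcal T$. If all the laws are distinct, only order one is possible, and the scheme is DF. The converses are Theorems IV.2 and IV.3. ∎

**Remark IV.1.** With ideal direct links and noiseless relay links of growing size, every point of $\mathcal S$ is approached by forwarding a finer and finer quantization of $Y$. Theorem IV.2 shows that, for a smooth uplink, a maximal point outside $\mathcal T$ is never reached. This is a two-source counterpart of [11]. For finite outputs, a strong enough relay can forward $Y$ exactly, so Theorem IV.3 needs a hypothesis on $R_3$.

**Remark IV.2.** Positivity cannot be dropped from Theorem IV.3. Take the noiseless adder $Y=X_1+X_2$ with inputs in $\{0,1\}$, and let the relay links carry one noiseless bit. Forwarding $Y\bmod2$ gives one bit to each source. Only uniform inputs attain this pair, and they are not structured.

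## V. Additive-Noise Compound MAC with a Relay

Let $\mathcal X_1,\mathcal X_2\subset\mathbb R$ be finite constellations, each with at least two points, and let
$$Y=g_1X_1+g_2X_2+Z,\qquad g_1g_2\ne0,\tag{23}$$
where $Z$ has a positive, continuously differentiable density $f$. Let $C_i>0$ be the capacity of the channel $X_i\mapsto g_iX_i+Z$ with the given constellation. Then $\mathcal S=[0,C_1]\times[0,C_2]$. Gaussian noise and Gaussian relay links give the Gaussian cMACr of [1] with finite source constellations.

**Proposition V.1.** *For the uplink (23) and any discrete or Gaussian relay links, there is $\varepsilon>0$, depending on the whole channel, such that every triplet in $\mathcal C$ satisfies*
$$R_1+R_2\le C_1+C_2-\varepsilon.$$

*Proof.* Distinct translates of $f$ are linearly independent. Indeed, the Fourier transform of $f$ is nonzero near the origin, and a nontrivial finite exponential sum cannot vanish on an interval. So the uplink is smooth.

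Since $\mathcal C$ is compact, it suffices by Theorem IV.2 to show that $(C_1,C_2)\notin\mathcal T$. Otherwise, some structured pair has $r(p)=(C_1,C_2)$. Its order is one, since two rows of a Latin square would give a finite nonempty subset of $\mathbb R$ invariant under a nonzero translation.

Thus $X_1$ and $X_2$ are conditionally independent given $Y$. Both are nonconstant, so there are $h,h'\ne0$ with
$$f(z)f(z+h+h')=f(z+h)f(z+h')\qquad\text{for all }z.$$
Summing the logarithm of this identity over a grid gives, for all integers $i,j$,
$$f(z)f(z+ih+jh')=f(z+ih)f(z+jh').$$
Let $i\to\infty$, and choose $j$ so that $|ih+jh'|\le|h'|$. Take square roots and integrate over $z\in[0,1]$. The left side stays bounded away from zero, since $f$ is positive and continuous. The right side tends to zero by the Cauchy–Schwarz inequality and the integrability of $f$. This is a contradiction. ∎

### Examples

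Assume ideal direct links, let $X_i\in\{-1,1\}$, and let $Z$ be Gaussian. The uplinks $Y=X_1X_2+Z$ and $Y=X_1+X_2+Z$ have the same outer bound. For the first, uniform inputs are structured of order two, so the whole bound is achievable. For the second, the pair $(C_1,C_2)$ is not achievable at any signal-to-noise ratio, however strong the relay links are.

Next consider $Y=X_1\oplus X_2\oplus Z$, where $\Pr(Z=1|X_1=a,X_2=b)=\varepsilon_{ab}\in(0,\tfrac12)$, with ideal direct links and relay links that carry one noiseless bit. If the four probabilities are equal, this is the binary uplink of [2], and the outer bound is tight.

Now perturb the four probabilities slightly so that they are distinct. The uplink stays regular and its four laws become distinct. By continuity, the largest sum-rate in $\mathcal S$ remains nearly twice the DF sum-rate. By Corollary IV.4, the outer bound is no longer tight. Arbitrarily small perturbations of the modulo sum therefore destroy its tightness.

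## VI. Conclusions

We have studied when the sum-rate constraint at the relay can be removed in the cMACr without cross-reception. For smooth uplinks, attaining a maximal point of the uplink bound requires structured inputs, whatever the strength of the discrete or Gaussian relay links. For all regular uplinks with ideal direct links, the same holds when the relay's own rate meets the outer bound. With ideal direct links, the condition is exact when no output law is shared by more than three input pairs. In that class, orthogonality and the modulo sum, the two mechanisms proposed in [1], [2], account for every achievable triplet $(R_1,R_2,R_3^*)$ with $(R_1,R_2)$ maximal.

This work does not determine which structured pairs of composite order are achievable, whether linear independence can be dropped, or how large the gap to the outer bound is.
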